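# How Many Values Does Epistemic Logic with Functional Dependency Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Ding's epistemic logic of functional dependency, a dependency is known when it is witnessed by a member of a given domain of functions on the set of values. For $n$ variables, Ding's function domain for the base axiom system uses $2^{2^n}$ values, and Ding asked whether completeness can be had with fewer. We show that the least possible number is $2^{(1+o(1))\binom{n}{\lfloor n/2\rfloor}/n}$. The upper bound comes from a lattice of this size that contains every join-semilattice with $n$ generators. We then vary the setting. If only theories in which no value is known have to be satisfied, then $2^j$ value assignments divide the exponent by $2^j$, for $1\le j=o(n)$. Countably many variables need only countably many values, while for $\aleph_2$ variables the optimality of Ding's bound for strong completeness is independent of ZFC. With $n$ variables, at least two agents, and function domains that vary with the agent and the world, completeness holds exactly when there are at least $n+1$ values.

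## 1 Introduction

Logics of "knowing the value" [14] lead naturally to logics of knowing how one value depends on others. In the systems of Baltag [4] and of van Eijck, Gattinger and Wang [10], such knowledge is a matter of functionality: fixing some values fixes another. Ding [9] adds a domain $\mathbf F$ of functions that the agent accepts as explanations. The formula $\mathit{Kf}(C,d)$ says that a single member of $\mathbf F$ computes $d$ from the variables in $C$ in every epistemic alternative.

The base system $\mathbb{LKVF}$ for this operator combines S5 with Armstrong's axioms [2]. Ding proves it complete for a particular $\mathbf F$ on $2^{2^n}$ values, where $n$ is the number of variables. The last section of [9] asks whether the size requirements in its completeness theorems can be lowered. It singles out the double exponential as apparently excessive and proposes two remedies: using more than two value assignments per model, or finding a better lattice.

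We determine how far this bound can be lowered. Write $\beta(n)=\binom n{\lfloor n/2\rfloor}$ and take logarithms to base 2. The least number $g(n)$ of values for which some function domain makes $\mathbb{LKVF}$ complete satisfies
$$\log g(n)=(1+o(1))\frac{\beta(n)}n=\Big(\sqrt{2/\pi}+o(1)\Big)\frac{2^n}{n^{3/2}}.$$
Thus the double exponential is unavoidable, although its exponent drops by a factor of order $n^{3/2}$. Extra assignments cannot help in general, because an agent may know every value. A better lattice attains the asymptotically optimal exponent.

The closest quantitative work concerns Armstrong relations, which correspond to allowing all functions. Demetrovics and Gyepesi [8] and Beeri, Dowd, Fagin and Statman [6] give singly exponential bounds on their size. Our lower bound is a short counting argument of the same kind.

Most of the work lies in matching that bound. We must divide the description of an arbitrary dependency relation evenly among $n$ values. Such division is familiar from induced-universal graphs, starting with Moon [12]. Here, however, functions compose, so a function introduced for one model can create an unwanted dependency in another. The same obstacle arises for universal posets. There, labels of asymptotically optimal length $n/4$ are known [7], but they do not give a transitive relation, and the constructions of [5, 3] remain above the counting bound. We show that for join-semilattices with $n$ generators the counting bound has the correct leading exponent.

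Section 2 reduces completeness to a problem about closure operators, and Section 3 proves the main theorem. Section 4 shows that the proposed trade-off does hold when no value is known. Sections 5 and 6 treat infinitely many variables and the multiagent logic. Section 7 lists some remaining questions.

## 2 Preliminaries

### 2.1 Language, Semantics and Base System

We recall the setting of [9]. Given a nonempty set $\mathbf Q$ of variables, the formulas are
$$\phi::=\top\mid p\mid \mathit{Kv}(d)\mid \mathit{Kf}(C,d)\mid\neg\phi\mid\phi\wedge\phi\mid K\phi,$$
where $p$ is a propositional letter, $d\in\mathbf Q$, and $C\subseteq\mathbf Q$ is finite. Fix a set $\mathbf G$ of values and a set $\mathbf F$ of finitary functions on $\mathbf G$, possibly including nullary ones. An *assignment* is a map $v:\mathbf Q\to\mathbf G$. Each finite $C$ carries a fixed order, and $v(C)$ is the corresponding tuple.

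**Definition 1 (Semantics).** A model is a nonempty set of worlds, each carrying a valuation of the letters and an assignment. The operator $K$ quantifies over all worlds. $\mathit{Kv}(d)$ holds if all assignments in the model agree on $d$. $\mathit{Kf}(C,d)$ holds if some $f\in\mathbf F$ satisfies $f(v(C))=v(d)$ for all assignments $v$ in the model.

The system $\mathbb{LKVF}$ consists of S5, positive and negative introspection for $\mathit{Kv}$ and $\mathit{Kf}$, and the schemes

- PROJ: $\mathit{Kf}(C,c)$ for $c\in C$;
- TRAN: $\bigwedge_{d\in D}\mathit{Kf}(C,d)\wedge \mathit{Kf}(D,a)\to \mathit{Kf}(C,a)$;
- VF: $\bigwedge_{c\in C}\mathit{Kv}(c)\wedge \mathit{Kf}(C,d)\to \mathit{Kv}(d)$.

Call $\mathbf F$ *admissible* if it contains the projections and is closed under composition, including the addition of dummy arguments. The system is sound for admissible $\mathbf F$ [9]. As in Ding's proofs, *complete* means that every consistent set of formulas is satisfiable. For $|\mathbf Q|=\kappa$, finite or infinite, let $g(\kappa)$ be the least size of a set $\mathbf G$ carrying an admissible $\mathbf F$ for which $\mathbb{LKVF}$ is complete.

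### 2.2 Completeness Condition

All closure operators below are finitary: the closure of a set is the union of the closures of its finite subsets.

**Definition 2 (Type).** A *type* is a pair $(\operatorname{cl},N)$ consisting of a closure operator on $\mathbf Q$ and a closed set $N$. A nonempty set $\Sigma$ of assignments *realizes* it over $\mathbf F$ if, for all $d$ and all finite $C$:

- the members of $\Sigma$ agree on $d$ iff $d\in N$;
- some $f\in\mathbf F$ has $f(v(C))=v(d)$ for all $v\in\Sigma$ iff $d\in\operatorname{cl}(C)$.

The next proposition isolates the common part of the single agent proofs in [9].

**Proposition 3.** $\mathbb{LKVF}$ is complete for $(\mathbf G,\mathbf F)$ iff every type is realized over $\mathbf F$.

*Proof.* Given a type, evaluate formulas by making the letters false, reading $K\phi$ as $\phi$, and reading $\mathit{Kv}(d)$ and $\mathit{Kf}(C,d)$ as $d\in N$ and $d\in\operatorname{cl}(C)$. All axioms come out true and the rules preserve truth. So the literals describing the type are consistent. The assignments in a model of these literals realize the type.

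Conversely, by PROJ, TRAN and VF, the $\mathit{Kf}$ and $\mathit{Kv}$ formulas in a maximal consistent set $\Gamma$ describe a type. Let $\Sigma$ realize it. Take as worlds the pairs $(\Delta,v)$, where $v\in\Sigma$ and $\Delta$ is a maximal consistent set containing $\{\phi:K\phi\in\Gamma\}$. Letters are evaluated by $\Delta$ and variables by $v$. By introspection, each $\Delta$ agrees with $\Gamma$ on formulas beginning with $K$, $\mathit{Kv}$ or $\mathit{Kf}$. The truth lemma follows: realization handles $\mathit{Kv}$ and $\mathit{Kf}$, and the other cases are those of S5. ∎

By a *semilattice* we mean a join-semilattice with a least element $0$, which is the empty join.

**Definition 4.** A map $e$ from $\mathbf Q$ to a semilattice $L$ *represents* $\operatorname{cl}$ if, for all $d$ and all finite $C$,
$$d\in\operatorname{cl}(C)\iff e(d)\le\bigvee_{c\in C}e(c).$$
We call $L$ *universal* for $\mathbf Q$ if every closure operator on $\mathbf Q$ has a representation in $L$.

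For $|\mathbf Q|=n$, this says that every semilattice generated by $n$ elements embeds in $L$. Indeed, such a semilattice is determined by which generators lie below which joins of generators.

To obtain functions from a semilattice we use Ding's construction [9, Section 6]. For a surjection $h:\mathbf G\to L$, let $\mathbf F_h$ consist of all functions satisfying
$$h(f(x_1,\dots,x_k))\le h(x_1)\vee\dots\vee h(x_k).\tag{1}$$
This domain is admissible. Any partial function obeying (1) extends to a member of it, by sending the remaining tuples into $h^{-1}(0)$.

**Proposition 5.** If $L$ is universal for $\mathbf Q$ and $|\mathbf G|\ge2|L|$, then $\mathbb{LKVF}$ is complete for some $\mathbf F_h$ on $\mathbf G$. Two assignments per model suffice.

*Proof.* Choose $h$ with at least two elements in each fibre. Given a type $(\operatorname{cl},N)$, let $e$ represent $\operatorname{cl}$. Choose $v,v'$ with $h\circ v=h\circ v'=e$ that agree exactly on $N$.

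Let $d\in\operatorname{cl}(C)$. If $v(C)=v'(C)$, then $C\subseteq N$ and hence $d\in N$. So $v(C)\mapsto v(d)$, $v'(C)\mapsto v'(d)$ is a well-defined partial function, and it obeys (1). If $d\notin\operatorname{cl}(C)$, then (1) forbids $v(C)\mapsto v(d)$. Thus $\{v,v'\}$ realizes the type. ∎

Our representations will come from the following observation. Subsets of a set $\Omega$ are ordered by reverse inclusion, so that join is intersection and $0=\Omega$.

**Lemma 6.** If $t$ maps $\Omega$ onto the family of closed sets of $\operatorname{cl}$, then $e(d)=\{\omega\in\Omega:d\in t(\omega)\}$ represents $\operatorname{cl}$.

*Proof.* The inclusion $\bigcap_{c\in C}e(c)\subseteq e(d)$ says that every closed set containing $C$ contains $d$. ∎

## 3 Finitely Many Variables

Throughout this section $|\mathbf Q|=n$.

### 3.1 The Lower Bound

Knowing all the values places no restriction on which closure operator describes the known dependencies. That operator must then be recoverable from a single assignment.

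**Proposition 7.** If $\mathbb{LKVF}$ is complete for $(\mathbf G,\mathbf F)$, where $\mathbf F$ is any set of functions, then $|\mathbf G|\ge2^{\beta(n)/n}$.

*Proof.* Declare closed the set $\mathbf Q$, all sets of size below $\lfloor n/2\rfloor$, and an arbitrary family of sets of size $\lfloor n/2\rfloor$. This gives $2^{\beta(n)}$ closure operators. For each of them, the type $(\operatorname{cl},\mathbf Q)$ is realized, necessarily by one assignment. An assignment realizes at most one type over $\mathbf F$, so $|\mathbf G|^n\ge2^{\beta(n)}$. ∎

Ten variables already require more than 38 million values. Since these types have finite descriptions, the bound also applies if we only ask that each consistent formula be satisfiable.

For the upper bound we use the following theorem of Alekseev [1], of which Pippenger [13] gives another proof.

**Alekseev's theorem.** The number of intersection-closed families of subsets of a $k$-element set is $2^{(1+o(1))\beta(k)}$.

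A closure operator therefore takes about $\beta(n)$ bits to describe, and each variable can afford a $1/n$ share of them. We will sort the operators into classes whose members share a small family of closed sets. Every closed set will be linked to that family by a short descending chain of closed sets. A variable will record only the chains whose first step removes it.

### 3.2 Windows

From now on $n$ is large. Put
$$\ell=\lceil5\log n\rceil,\qquad M=\lfloor2\ell^2\,2^n/n^2\rfloor.$$
For every fixed $c$ we have $\ell^cM=o(\beta(n)/n)$. We will also use the fact that a set of at most $z$ elements has at most $(3z/u)^u$ subsets of size at most $u$, for $1\le u\le z$.

Let $X$ be closed. A set $D\subseteq X$ is *redundant in $X$* if $\operatorname{cl}(X\setminus D)=X$. An element is redundant if its singleton is, and a *redundant pair* is a redundant set of size two.

**Lemma 8.**

1. If $x\in X$ is not redundant in $X$, then $X\setminus\{x\}$ is closed.
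2. If $x$ and $y$ are redundant in $X$ but $\{x,y\}$ is not, then $X\setminus\{x,y\}$ is closed.
3. There are at most $2^n$ pairs $(X,D)$ with $X$ closed and $D$ redundant in $X$.

*Proof.* The closures in (1) and (2) are proper subsets of $X$. This proves (1). In (2), if the closure contained $x$, it would contain $X\setminus\{y\}$ and hence equal $X$. The same holds for $y$. For (3), the set $X\setminus D$ determines its closure $X$, and therefore $D$. ∎

By (3), a few randomly chosen variables seldom include a redundant one. We will run our chains through such variables.

Fix $A\subseteq\mathbf Q$ of size $\ell$. A *window* is a sequence of $\ell$ distinct elements of $\mathbf Q\setminus A$, which we also treat as a set. A *scheme* $B$ assigns a window $B_\sigma$ to every $\sigma\subseteq A$. The window of a set $X\subseteq\mathbf Q$ is $B(X)=B_{X\cap A}$. The *leader* of $X$ is the first entry of $B(X)$ that belongs to $X$, if there is one. A closed set $X$ is *terminal* if $|X\cap B(X)|\le1$ or if $B(X)$ contains a pair redundant in $X$.

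**Lemma 9.** Every closure operator has a scheme with the following properties.

- **(W1)** There are at most $M$ terminal sets.
- **(W2)** For each $d$, there are at most $M$ closed sets $X$ such that $B(X)$ contains both $d$ and an element $x\ne d$ redundant in $X$.
- **(W3)** For each nonempty $S\subseteq\mathbf Q$, at most $2^n\big(\frac1{n-\ell}+\frac1{n^2}\big)$ subsets of $\mathbf Q$ contain $S$ and have their leader in $S$.

*Proof.* Choose the windows $B_\sigma$ independently and uniformly, and divide each count by $2^n$. For fixed $X$, the window $B(X)$ contains two given distinct variables with probability at most $p=\ell^2/(n-\ell)^2$. By Lemma 8(3), the expected normalized count is at most $p+(\ell+1)2^{-\ell}$ in (W1) and at most $p$ in (W2).

For (W3), choose $X$ uniformly as well. Then $B(X)$ is a uniform window independent of $X$. By symmetry, a given $d$ is the leader with probability at most $1/(n-\ell)$. Condition on the window and on the leader being $d\in S$. The entries before $d$ are then absent from $X$, and all remaining variables other than $d$ belong to $X$ independently with probability $1/2$. So the expected normalized count is at most
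$$\frac{|S|\,2^{1-|S|}}{n-\ell}\le\frac1{n-\ell}.$$

Each normalized count is an average of $2^\ell\ge n^5$ independent random variables in $[0,1]$, one for each $\sigma$. By Hoeffding's inequality, it exceeds its expectation by more than $n^{-2}$ with probability at most $\exp(-2n)$. There are $2^n+n$ counts, so for some scheme none does. Finally, $p+(\ell+1)2^{-\ell}+n^{-2}\le2\ell^2/n^2$ for large $n$. ∎

Choose such a scheme $B$ for each operator, and let $P$ be its family of terminal sets. Call $(B,P)$ the *base* of the operator. The number of bases is at most
$$n^{\ell2^\ell}\,(3\cdot2^n/M)^M=2^{o(\beta(n)/n)}.\tag{2}$$
We can therefore treat the bases separately. Fix one, and let $\mathcal K$ be the class of operators with this base. The members of $P$ are closed for every operator in $\mathcal K$.

### 3.3 Descents

**Definition 10 (Descent).** A *descent* is a sequence $\omega=(X_0,\dots,X_m)$ of subsets of $\mathbf Q$, with $m\ge0$, such that
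$$X_0\supsetneq\dots\supsetneq X_m,\qquad X_m\in P,\qquad X_0\setminus X_m\subseteq B(X_0).$$
Its *tails* are the descents $(X_i,\dots,X_m)$ for $0\le i\le m$. It is *plain* if it removes all elements of $X_0\cap B(X_0)$, one at a time, in window order. The set of all descents is $\Omega$.

All sets in a descent have the same window, since windows avoid $A$. A plain descent is determined by its first set, and its tails are plain. A general descent is determined by $X_0$ and by the step, if any, at which each window entry is removed. Hence $|\Omega|\le2^n(\ell+1)^\ell$.

For $\operatorname{cl}\in\mathcal K$ and a closed set $X$, define a descent $\delta(X)$ starting at $X$. If $B(X)$ contains a pair redundant in $X$, put $\delta(X)=(X)$. Otherwise remove elements of $X\cap B(X)$ in two stages, each in window order:

1. remove those that are not redundant in $X$, one at a time;
2. remove those that are redundant in $X$, two at a time, until at most one remains.

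Redundancy here always refers to the original set $X$. Every set obtained is an intersection of closed sets supplied by Lemma 8, so it is closed. The last set is terminal. Thus $\delta(X)\in\Omega$.

Let $T(\operatorname{cl})$ consist of all tails of the descents $\delta(X)$, together with all one-term descents. It is closed under taking tails, and every set occurring in one of its members is closed.

Call $X$ *free* for $\operatorname{cl}$ if $X\setminus D$ is closed for every $D\subseteq B(X)$. By Lemma 8(1), this means that $X$ is closed and has no redundant element in its window.

**Lemma 11.** Let $\operatorname{cl}\in\mathcal K$.

1. A plain descent with at least one step belongs to $T(\operatorname{cl})$ iff its first set is free.
2. For $d\in\mathbf Q$ and $S\subseteq\mathbf Q$, at most $\min(M,2^{n-|S|})$ non-plain members of $T(\operatorname{cl})$ start at a superset of $S$ and remove $d$ in their first step.

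*Proof.* (1) If $X_0$ is free, then $\delta(X_0)$ is the plain descent from $X_0$. Conversely, suppose a plain descent with at least one step is a tail of $\delta(X)$. The last step of $\delta(X)$ then removes a single element and leaves no window element. If $X$ had a redundant element in its window, either one would be left or the last step would remove two. So $X$ is free, and so is every set in $\delta(X)$.

(2) Each descent being counted is a tail of some $\delta(X)$ with $X\supseteq S$. A given $\delta(X)$ has at most one tail whose first step removes $d$. This gives the bound $2^{n-|S|}$.

Since the tail is not plain, $X$ is not free, and $B(X)$ contains an element $x$ redundant in $X$. We may take $x\neq d$, because if $d$ is redundant in $X$, it is removed together with another such element. Now (W2) gives the bound $M$. ∎

For $\omega\in\Omega$, let $t(\omega)$ be the first set of the longest tail of $\omega$ that belongs to $T(\operatorname{cl})$. This set is closed, and $t(\delta(X))=X$ for every closed $X$. Lemma 6 gives a representation $e_{\operatorname{cl}}$ of $\operatorname{cl}$ by subsets of $\Omega$. Since $T(\operatorname{cl})$ is closed under tails, a descent $(X_0,\dots,X_m)$ belongs to $e_{\operatorname{cl}}(d)$ iff
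$$d\in X_m,\quad\text{or}\quad d\in X_i\setminus X_{i+1}\text{ and }(X_i,\dots,X_m)\in T(\operatorname{cl})\text{ for some }i<m.\tag{3}$$

Let $L(B,P)$ be the semilattice of all intersections of sets $e_{\operatorname{cl}}(d)$ with $\operatorname{cl}\in\mathcal K$ and $d\in\mathbf Q$, including the empty intersection $\Omega$. Every operator in $\mathcal K$ is represented in it.

### 3.4 Size of the Lattice

We must count all intersections, including those that mix different operators. The reason there are few is that an intersection involving a set $S$ of variables retains information only about supersets of $S$.

**Proposition 12.** $\log|L(B,P)|\le(1+o(1))\beta(n)/n$, uniformly over all bases.

*Proof.* There are fewer than $2^n$ nonempty sets $S\subseteq\mathbf Q$. It therefore suffices to fix one and bound the number of sets
$$E=e_{\operatorname{cl}_1}(d_1)\cap\dots\cap e_{\operatorname{cl}_r}(d_r),\qquad \operatorname{cl}_1,\dots,\operatorname{cl}_r\in\mathcal K,\qquad\{d_1,\dots,d_r\}=S.$$
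Here $r$ is arbitrary and variables may repeat. By (3), every member of $E$ starts at a superset of $S$. Let $R$ consist of the members of $E$ whose first step removes an element of $S$.

*The set $R$ determines $E$.* We claim that $\omega=(X_0,\dots,X_m)$ lies in $E$ iff $S\subseteq X_m$ or some tail of $\omega$ lies in $R$. Either condition implies $\omega\in E$ by (3). Conversely, suppose $\omega\in E$ and $S\not\subseteq X_m$. Take the largest $i$ with $S\subseteq X_i$. No element of $S$ is removed before $X_i$ is reached, so by (3) the tail starting at $X_i$ lies in $E$. It then lies in $R$, which proves the claim.

We count the possibilities for the non-plain and plain parts of $R$ separately.

*The non-plain part.* For each $d\in S$, choose an index $j(d)$ with $d_{j(d)}=d$. By (3), a member of $R$ whose first step removes $d$ belongs to $T(\operatorname{cl}_{j(d)})$. By Lemma 11(2), the number of non-plain members of $R$ is at most
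$$|S|\min(M,2^{n-|S|})\le\ell M.$$
For $|S|>\ell$, this inequality follows from $n2^{n-\ell}\le2^n/n^4$. The number of possible non-plain parts is thus at most
$$\Big(\frac{3\cdot2^n(\ell+1)^\ell}{\ell M}\Big)^{\ell M}=2^{O(\ell^3M)}=2^{o(\beta(n)/n)}.$$

*The plain part.* This is determined by the family $\mathcal R$ of its first sets. Each member of $\mathcal R$ contains $S$ and has its leader in $S$. If $|S|>\ell$, there are at most $2^{n-\ell}=o(\beta(n)/n)$ supersets of $S$, and hence $2^{o(\beta(n)/n)}$ possible families. So assume $|S|\le\ell$.

Partition the sets $X\supseteq S$ with leader in $S$ according to $X\cap A$ and the leader. Each part $Z$ is a subcube. It is defined by prescribing membership for the variables in $A$, in $S$, and in an initial segment of one window. Its dimension $k$ is therefore at least $n-3\ell$.

We claim that $\mathcal R\cap Z$ is closed under intersection. Let $I$ be the set of indices $j$ for which $d_j$ occurs in the common window of $Z$. For $j\in I$, let $D_j$ be the set of entries preceding $d_j$ in that window. By (3) and Lemma 11(1), for $X\in Z$,
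$$X\in\mathcal R\iff X\setminus D_j\text{ is free for }\operatorname{cl}_j\text{ for every }j\in I.\tag{4}$$
For the implication from right to left, we also need the plain descent from $X$ to exist. Some $d_j$ is the leader, and for this index $X\setminus D_j=X$. So $X$ is free for $\operatorname{cl}_j$, which gives $X\setminus B(X)\in P$, as required.

The right side of (4) is a conjunction of conditions of the form "$X\setminus D$ is closed for $\operatorname{cl}_j$", where the pairs $(D,j)$ do not depend on $X\in Z$. Each such condition is preserved by intersection. This proves the claim.

By Alekseev's theorem, $\mathcal R\cap Z$ has at most $2^{(1+o(1))\beta(k)}$ possibilities. Since $\beta(k)/2^k\sim\sqrt{2/(\pi k)}$ and $n-3\ell\le k\le n$, we have, uniformly,
$$\beta(k)=(1+o(1))\,\beta(n)\,|Z|/2^n.$$
By (W3), $\sum_Z|Z|/2^n\le(1+o(1))/n$. Multiplying over the parts gives at most $2^{(1+o(1))\beta(n)/n}$ possibilities for $\mathcal R$. ∎

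Take disjoint copies of the semilattices $L(B,P)$, identify their least elements, and add a new greatest element. The result is a finite lattice containing each $L(B,P)$ as a subsemilattice, so it is universal. Its size is bounded by (2) and Proposition 12. Propositions 5 and 7 give $2^{\beta(n)/n}\le g(n)\le2|L|$ for every universal $L$. We have proved:

**Theorem 13.** As $n\to\infty$,
$$\frac{\beta(n)}n\le\log g(n)\le(1+o(1))\frac{\beta(n)}n.$$
The upper bound is attained with at most two assignments per model. The least size of a lattice containing every $n$-generated semilattice as a subsemilattice is also $2^{(1+o(1))\beta(n)/n}$.

## 4 Trading Values for Assignments

The lower bound used an agent who knows all values. At the other extreme, the trade-off proposed in [9] does exist, and we can find its rate.

Let $g_j(n)$ be the least size of a set $\mathbf G$ with an admissible $\mathbf F$ such that every consistent set containing all the formulas $\neg \mathit{Kv}(d)$ has a model with at most $2^j$ distinct assignments. By the proof of Proposition 3, the requirement is that each type $(\operatorname{cl},\emptyset)$ be realized by at most $2^j$ assignments.

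**Theorem 14.** For integers $j$ with $1\le j=o(n)$,
$$\log g_j(n)=(1+o(1))\frac{\beta(n)}{2^j\,n}.$$

*Proof.* For $n\ge2$, the empty set is closed for all the operators in Proposition 7. There are at most $|\mathbf G|^{n2^j}$ nonempty sets of at most $2^j$ assignments. This gives the lower bound.

For the upper bound, fix $J\subseteq\mathbf Q$ of size $j$. Let $L$ be the universal lattice for $\mathbf Q\setminus J$ from Theorem 13, and let $L^+$ be $L$ with a new top. Put $\mathbf G=L^+\times\mathcal P(J)$, and let $h$ be the first projection. Then
$$\log|\mathbf G|=j+(1+o(1))\frac{\beta(n-j)}{n-j}=(1+o(1))\frac{\beta(n)}{2^j\,n}.$$

Given a type $(\operatorname{cl},\emptyset)$ and $\sigma\subseteq J$, put
$$\mathcal C_\sigma=\{X\setminus J: X\text{ closed},\ X\cap J=\sigma\}.$$
Let $e_\sigma:\mathbf Q\setminus J\to L$ represent the operator whose closed sets are $\mathcal C_\sigma\cup\{\mathbf Q\setminus J\}$. Extend it to $\mathbf Q$ as follows. Send the members of $\sigma$ to $0$. Send the members of $J\setminus\sigma$ to the new top if $\mathbf Q\setminus J\in\mathcal C_\sigma$, and to $\bigvee_{d\notin J}e_\sigma(d)$ otherwise.

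In either case, the sets $\{d:e_\sigma(d)\le u\}$ with $u\in L^+$ are exactly $\mathbf Q$ and the closed sets $X$ with $X\cap J=\sigma$. Hence
$$d\in\operatorname{cl}(C)\iff e_\sigma(d)\le\bigvee_{c\in C}e_\sigma(c)\ \text{ for all }\sigma\subseteq J.$$

Take the $2^j$ assignments $v_\sigma(d)=(e_\sigma(d),\sigma)$. Since $j\ge1$, no variable is constant on them. If $d\in\operatorname{cl}(C)$, then $C\ne\emptyset$, so the tuples $v_\sigma(C)$ are distinct. The partial function $v_\sigma(C)\mapsto v_\sigma(d)$ obeys (1) and extends to a member of $\mathbf F_h$. If $d\notin\operatorname{cl}(C)$, then (1) fails for some $\sigma$. So these assignments realize the type over $\mathbf F_h$. ∎

## 5 Infinitely Many Variables

For infinite $\kappa$, Ding's theorem gives $g(\kappa)\le2^\kappa$. We can do better by letting each variable record only an initial segment of the operator. The resulting bound is a counterpart of the classical existence of universal models when $\kappa=2^{<\kappa}$, recalled in the introduction of [11].

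**Proposition 15.** For infinite $\kappa$, we have $\kappa\le g(\kappa)\le2^{<\kappa}$.

*Proof.* Consider the type in which every set is closed and every value is known. An assignment realizing it is injective, because $\mathbf F$ contains the identity. This gives the lower bound.

For the upper bound, identify $\mathbf Q$ with $\kappa$. Write $\operatorname{cl}|\alpha$ for the operator $X\mapsto\operatorname{cl}(X)\cap\alpha$ on subsets of $\alpha$. Let $\Omega$ consist of all pairs $(\operatorname{cl}',X)$, where $\operatorname{cl}'$ is a closure operator on $\kappa$ and $X$ is closed for it. Given $\operatorname{cl}$, put
$$t(\operatorname{cl}',X)=\operatorname{cl}(X\cap\gamma),$$
where $\gamma\le\kappa$ is the largest ordinal with $\operatorname{cl}|\gamma=\operatorname{cl}'|\gamma$. It exists because the operators are finitary. Since $t(\operatorname{cl},X)=X$, Lemma 6 gives a representation $e_{\operatorname{cl}}$.

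The set $e_{\operatorname{cl}}(\alpha)$ depends only on $\alpha$ and $\operatorname{cl}|(\alpha+1)$. Indeed, if $\operatorname{cl}'|(\alpha+1)=\operatorname{cl}|(\alpha+1)$, then $\alpha<\gamma$, and $\alpha\in t(\operatorname{cl}',X)$ iff $\alpha\in X$. Otherwise $\gamma\le\alpha$, and for given $(\operatorname{cl}',X)$ the restriction $\operatorname{cl}|(\alpha+1)$ determines both $\gamma$ and whether $\alpha\in\operatorname{cl}(X\cap\gamma)$.

There are finitely many such restrictions for finite $\alpha$, and at most $2^{|\alpha|}$ for infinite $\alpha$. So there are at most $2^{<\kappa}$ sets $e_{\operatorname{cl}}(\alpha)$. Their finite intersections form a universal semilattice of size at most $2^{<\kappa}$, and Proposition 5 applies. ∎

In the other direction we use a theorem of Kojman and Shelah [11, Theorem 3.6]: if $\kappa$ is regular and $\aleph_1<\kappa<2^{\aleph_0}$, then no linear order of size $\kappa$ embeds all linear orders of size $\kappa$.

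**Proposition 16.** If $\kappa$ is regular and $\aleph_1<\kappa<2^{\aleph_0}$, then $g(\kappa)>\kappa$.

*Proof.* Suppose $\mathbb{LKVF}$ is complete for an admissible $\mathbf F$ on a set $\mathbf G$ of size $\kappa$. Write $x\preceq y$ if $x=f(y)$ for some unary $f\in\mathbf F$. This is a preorder. Extend its quotient partial order to a linear order $O$.

Given any linear order on $\mathbf Q$, let $\operatorname{cl}$ be downward closure. An assignment $v$ realizing $(\operatorname{cl},\mathbf Q)$ satisfies $v(d)\preceq v(c)$ iff $d\le c$. So every linear order of size $\kappa$ embeds in $O$, contrary to the theorem just quoted. ∎

Under GCH, $2^{<\kappa}=\kappa$ for every infinite $\kappa$. On the other hand, adding $\aleph_3$ Cohen reals to a model of GCH gives $2^{\aleph_0}=2^{\aleph_2}=\aleph_3$. In that model Propositions 15 and 16 give $g(\aleph_2)=2^{\aleph_2}$. We conclude:

**Theorem 17.** We have $g(\aleph_0)=\aleph_0$. Under GCH, $g(\kappa)=\kappa$ for every infinite $\kappa$. If ZFC is consistent, the statement $g(\aleph_2)=2^{\aleph_2}$ is independent of it.

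## 6 Variable Function Domains

In the multiagent logic of [9], each agent $i$ has operators $K_i$, $\mathit{Kv}_i$ and $\mathit{Kf}_i$. A model gives each agent a partition of the worlds and attaches an admissible function domain to each class. The operators of $i$ are evaluated within the current $i$-class, using its function domain. The system $\mathbb{LKVF}_m$ has a copy of $\mathbb{LKVF}$ for each agent. For $n$ variables, Ding proves completeness when $|\mathbf G|\ge2n$.

**Proposition 18.** With $n$ variables and at least two agents, completeness of $\mathbb{LKVF}_m$ requires $|\mathbf G|\ge n+1$.

*Proof.* Fix $a\in\mathbf Q$ and consider
$$K_1\Big(\bigwedge_d\mathit{Kv}_2(d)\wedge\bigwedge_{c\ne d}\neg \mathit{Kf}_2(\{c\},d)\Big)\wedge\bigwedge_{d\ne a}\mathit{Kv}_1(d)\wedge\neg \mathit{Kv}_1(a).$$
This is consistent by the evaluation in Proposition 3, using for each agent a type in which all sets are closed. In a model of it, every assignment in the current class of agent 1 is injective, since otherwise the identity would witness a forbidden dependency for agent 2. Two of these assignments differ exactly at $a$. Together they use $n+1$ values. ∎

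Ding reserves two values for each variable. With only $n+1$ values the variables must share, and a function may then act on tuples it was not intended for. One spare value is enough to control this.

**Lemma 19.** Let $|\mathbf G|\ge n+1$. For every type $(\operatorname{cl},N)$ and injective assignment $v$, there are an injective assignment $v'$ and an admissible $\mathbf F$ over which $\{v,v'\}$ realizes the type.

*Proof.* Choose $s\in\mathbf G$ outside the range of $v$, and put $H=\mathbf Q\setminus N$. In both cases below, $v'$ is injective and agrees with $v$ exactly on $N$. As in Proposition 5, for $d\in\operatorname{cl}(C)$ the prescription
$$f(v(C))=v(d),\qquad f(v'(C))=v'(d)\tag{5}$$
is then consistent. In both cases $\mathbf F$ consists of all functions preserving certain relations, so it is admissible. We must show that it contains a function satisfying (5) exactly when $d\in\operatorname{cl}(C)$.

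*Case 1: $|H|\le2$.* Let $v'=v$ on $N$. If $H=\{a\}$, put $v'(a)=s$. If $H=\{a,b\}$, put $v'(a)=v(b)$ and $v'(b)=s$. Call $Y\subseteq\mathbf G$ *good* if its preimages under $v$ and $v'$ are both closed. Let $\mathbf F$ consist of the functions preserving every good set.

If $d\in\operatorname{cl}(C)$, extend (5) by sending every other tuple to its first entry. This function preserves every good set.

If $d\notin X=\operatorname{cl}(C)$, it suffices to find a good set one of whose two preimages is $X$. If $X\cap H$ is $\emptyset$ or $H$, take $v[X]\cup v'[X]$, whose preimages both equal $X$. Otherwise $H=\{a,b\}$. Take $v[X]$ if $X\cap H=\{a\}$, and $v'[X]$ if $X\cap H=\{b\}$. The two preimages are then $X$ and $X\cap N$, both of which are closed.

*Case 2: $|H|\ge3$.* Let $\pi$ fix $N$ pointwise and permute $H$ in a single cycle. Put $v'=v\circ\pi$. Let $\mathbf F$ consist of the functions that preserve, for every closed $X$, the binary relation
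$$\rho_X=\{(v(a),v'(a)):a\in X\}\cup(\{s\}\times\mathbf G)\cup(\mathbf G\times\{s\}).$$
If $d\notin\operatorname{cl}(C)$, no function satisfying (5) preserves $\rho_{\operatorname{cl}(C)}$.

Let $d\in\operatorname{cl}(C)$, with $C$ listed as $c_1,\dots,c_k$. Extend (5) by sending every other tuple to $s$. Suppose $(x_i,y_i)\in\rho_X$ for all $i\le k$. If $f(\bar x)$ or $f(\bar y)$ is $s$, the image pair lies in $\rho_X$.

Otherwise $\bar x,\bar y\in\{v(C),v'(C)\}$, and no entry of either tuple is $s$. Thus $(x_i,y_i)=(v(a_i),v(\pi a_i))$ for some $a_i\in X$, and injectivity gives
$$\{a_i,\pi a_i\}\subseteq\{c_i,\pi c_i\}.$$
If $a_i\ne c_i$, then $c_i\in H$, $a_i=\pi c_i$ and $\pi^2c_i\in\{c_i,\pi c_i\}$. This is impossible on a cycle of length at least three. So $a_i=c_i$ for all $i$. It follows that $C\subseteq X$, that $d\in X$, and that the image pair is $(v(d),v'(d))\in\rho_X$. Hence $f\in\mathbf F$. ∎

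**Theorem 20.** With $n\ge1$ variables and at least two agents, $\mathbb{LKVF}_m$ is complete for models with variable function domains on $\mathbf G$ iff $|\mathbf G|\ge n+1$.

*Proof.* Necessity is Proposition 18. For sufficiency, we build a model whose worlds are labelled by pairs $(\Gamma,v)$, with $\Gamma$ maximal consistent and $v$ injective. The label gives the valuation of the letters and the assignment. Start with one world whose $\Gamma$ extends the given consistent set.

In each of countably many rounds, consider every existing world $w$, labelled $(\Gamma,v)$, and every agent $i$ for whom $w$ has no class yet. Apply Lemma 19 to $v$ and the type of $i$ in $\Gamma$, obtaining $v'$ and $\mathbf F$. Form an $i$-class with function domain $\mathbf F$. It consists of $w$ and a fresh world labelled $(\Delta,u)$ for each $u\in\{v,v'\}$ and each maximal consistent $\Delta\supseteq\{\phi:K_i\phi\in\Gamma\}$.

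In the union of the rounds, every world has exactly one class for each agent. By introspection, the labels in an $i$-class agree on formulas beginning with $K_i$, $\mathit{Kv}_i$ or $\mathit{Kf}_i$. The assignments in the class realize the common type of $i$, and the class contains the usual S5 witnesses for formulas $\neg K_i\phi$. By induction on formulas, each world satisfies exactly the formulas in its label. ∎

## 7 Discussion and Future Work

The table compares the size requirements of [9] with the least possible ones.

| Setting | Sufficient in [9] | Least possible |
|---|---|---|
| Fixed function domain, $n$ variables | $2^{2^n}$ | $2^{(1+o(1))\beta(n)/n}$ |
| Fixed function domain, $\aleph_0$ variables | $2^{\aleph_0}$ | $\aleph_0$ |
| Fixed function domain, $\aleph_2$ variables | $2^{\aleph_2}$ | consistently $\aleph_2$, consistently $2^{\aleph_2}$ |
| Variable function domains, $n$ variables, at least two agents | $2n$ | $n+1$ |

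The first and last rows show the cost of fixing the agent's prior knowledge as part of the logic. When the function domain belongs to the model, it can hold the description of the dependencies. When it is fixed and all values are known, the values themselves must hold that description.

Several questions remain. Theorems 13 and 14 suggest asking for the optimal size when at most $k$ values are known and the number of assignments is bounded. For finite $n$, we have not determined the second-order term of $\log g(n)$. For uncountable $\kappa$, we do not know whether $g(\kappa)<2^{<\kappa}$ is consistent. Finally, our results concern the base system and its multiagent version, and do not determine the thresholds for the two extensions that [9] gives for the full and minimal function domains.

## References

[1] V. B. Alekseev. On the number of intersection semilattices (in Russian). *Diskretnaya Matematika* 1 (1989), 129–136.

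[2] W. W. Armstrong. Dependency structures of data base relationships. *Information Processing 74* (1974), 580–583.

[3] J. Balogh, R. I. Garcia and M. Sales. Even smaller universal posets. arXiv:2607.12980.

[4] A. Baltag. To know is to know the value of a variable. *Advances in Modal Logic* 11 (2016), 135–155.

[5] P. Bastide, C. Groenland and R. Nenadov. Smaller universal posets. arXiv:2509.17820.

[6] C. Beeri, M. Dowd, R. Fagin and R. Statman. On the structure of Armstrong relations for functional dependencies. *Journal of the ACM* 31 (1984), 30–46.

[7] M. Bonamy, L. Esperet, C. Groenland and A. Scott. Optimal labelling schemes for adjacency, comparability, and reachability. *STOC 2021*, 1109–1117.

[8] J. Demetrovics and Gy. Gyepesi. A note on minimal matrix representation of closure operations. *Combinatorica* 3 (1983), 177–179.

[9] Y. Ding. Epistemic logic with functional dependency operator. *Studies in Logic* 9(4) (2016), 55–84. arXiv:1706.02048.

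[10] J. van Eijck, M. Gattinger and Y. Wang. Knowing values and public inspection. *ICLA 2017*, 77–90.

[11] M. Kojman and S. Shelah. Nonexistence of universal orders in many cardinals. *Journal of Symbolic Logic* 57 (1992), 875–891. arXiv:math/9209201.

[12] J. W. Moon. On minimal $n$-universal graphs. *Proceedings of the Glasgow Mathematical Association* 7 (1965), 32–33.

[13] N. Pippenger. Entropy and enumeration. Technical Report TR-98-02, University of British Columbia, 1998.

[14] Y. Wang and J. Fan. Conditionally knowing what. *Advances in Modal Logic* 10 (2014).
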